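\documentclass[preprint, 12pt]{elsarticle}

\usepackage{amssymb, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prp}{Proposition}
\newproof{pf}{Proof}

\newcommand{\cnf}{\mathsf{CNF}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{On the Number of Prime Implicants of Multi-Valued 2-$\cnf$s}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A 2-$\cnf$ in $n$ variables, each taking $d$ values, has at most $c_d^{\,n}$ prime implicants, where $c_2=3^{1/3}$, $c_3=6^{1/2}$, $c_4=14^{1/2}$, $c_5=28928^{1/6}$, $c_6=304848^{1/6}$, and $c_d=(3^d-3\cdot 2^d+3)^{1/3}$ for $d\ge 7$. For every $d\ge2$ this bound is attained whenever 6 divides $n$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The {\it prime implicants} of a function $f:[d]^n\to\{0,1\}$ are the maximal non-empty boxes $S_1\times\cdots\times S_n$ on which $f$ equals 1. For $d=2$ this is the classical notion. For larger $d$ it is used in multi-valued logic minimization \cite{rs} and in explaining classifiers with non-binary features \cite{jd}.

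Talebanfard \cite{tal} proved that a Boolean 2-$\cnf$ has at most $(1+o(1))3^{n/3}$ prime implicants, and gave an example of Scheder with $3^{n/3}$. His question about wider clauses was taken up by Moss\'e, Sha and Tan \cite{mst}, who obtained the bound $n\cdot3^{(1-\Omega(1/k))n}$ for $k$-$\cnf$s. Here we keep the width at two and ask what happens when the domain grows. The proof in \cite{tal} rests on the fact that, in the absence of implication cycles, a prime implicant is determined by its set of free variables. This is special to two values: with three values there can already be more than $2^n$ prime implicants.

Let the variables $X_1,\ldots,X_n$ range over $[d]=\{1,\ldots,d\}$. A {\it literal} is a condition $X_i\in S$ with $S\subseteq[d]$. A {\it $d$-valued 2-$\cnf$} is a conjunction of clauses, each a disjunction of at most two literals. These formulas express exactly the binary constraint satisfaction problems over $[d]$. We write $m_d(n)$ for the largest number of prime implicants of such a formula.

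As we shall see, $m_d(n)$ is also the largest number of maximal independent sets {\it meeting every part} in an $n$-partite graph with parts of size at most $d$. So the following theorem gives $m_d(n)\le3^{dn/3}$.

\begin{thm}[Moon, Moser \cite{mm}]\label{moon}
A graph with $N$ vertices has at most $3^{N/3}$ maximal independent sets.
\end{thm}

In complementary form these sets are the maximal multipartite cliques. Prisner \cite{pris} studied their number for two parts. Phillips et al.\ \cite{phil} showed that for three or more parts of unrestricted size, the order $3^{N/3}$ is best possible. Formulas lead to the opposite regime, with many parts of a fixed size. There we know of no earlier improvement on $3^{dn/3}$ for $d\ge3$. We determine the correct base for every $d$.

\begin{thm}\label{main}
Let
\[
c_d=\begin{cases}
3^{1/3} & \text{if } d=2,\\
(2^d-2)^{1/2} & \text{if } d=3,4,\\
28928^{1/6} & \text{if } d=5,\\
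304848^{1/6} & \text{if } d=6,\\
(3^d-3\cdot2^d+3)^{1/3} & \text{if } d\ge7.
\end{cases}
\]
Then $m_d(n)\le c_d^{\,n}$ for all $n$, with equality whenever 6 divides $n$.
\end{thm}

For $d=3,4$ the bound is attained by the formula for the proper $d$-colorings of a perfect matching, and for $d\ge7$ by the formula for those of disjoint triangles. For $d=5,6$ both are beaten by a formula whose components have six variables. For $d=2$ the theorem only removes the factor $1+o(1)$ from \cite{tal}.

The upper bound has two main steps. We first reduce to graphs that are disjoint unions of edges and triangles. This is a weighted induction in the style of measure and conquer \cite{fgk}; see \cite{wood} for an inductive proof of Theorem \ref{moon}. It then remains to bound the probability that independent balls leave no bin empty. Negative association \cite{dr} bounds this by a product, which is not sharp enough. We prove a refinement with a correction for each pair of bins, and finish by discharging.

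\section{Proof of Theorem \ref{main}}

A {\it system} is a graph $G$ together with a family of disjoint non-empty independent sets of size at most $d$, called {\it blocks}. A block of size $d$ is {\it full}, and a vertex in no block is {\it loose}. A {\it solution} is a maximal independent set that meets every block. Let $M(G)$ be the number of solutions. It is multiplicative over disjoint unions of systems.

Given a satisfiable formula, take a vertex $(i,\alpha)$ whenever $X_i=\alpha$ does not by itself falsify a clause. Join $(i,\alpha)$ and $(j,\beta)$, where $i\ne j$, if together they falsify a clause. Let the vertices of each variable form a block. The boxes on which the formula is true are the independent sets meeting every block, so the prime implicants are the solutions. Conversely, every system with $n$ full blocks and no other vertices arises in this way, from clauses $X_i\ne\alpha\vee X_j\ne\beta$.

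Call a system {\it simple} if every component of its graph is an edge or a triangle. We call these components {\it pieces}, and in a simple system ``edge'' will always mean a piece with two vertices. A block meets a piece in at most one vertex, and blocks {\it share} a piece if they all meet it. A solution chooses one vertex from each piece so that every block is hit.

We begin with the lower bound. For $d=2$, Scheder's formula $(X_1\vee X_2)\wedge(X_2\vee X_3)\wedge(X_1\vee X_3)$ has three prime implicants. For $d\ge3$ define a simple system $G_d$ as follows.

\begin{itemize}
\item For $d=3,4$, two blocks share $d$ edges. There are $2^d-2$ solutions.
\item For $d\ge7$, three blocks share $d$ triangles. There are $3^d-3\cdot2^d+3$ solutions.
\item For $d=5$ let $(i,j)=(3,2)$, and for $d=6$ let $(i,j)=(2,4)$. There are six blocks. Each of the triples $A,A',B$ and $C,C',B'$ shares $j$ triangles, and each of the pairs $AA'$, $BB'$, $CC'$ shares $i$ edges.
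\end{itemize}

In the last case the pieces meeting $A$ have $L=2^i3^j-2^{j+1}$ choices that hit both $A$ and $A'$, and $2^d-2$ of these miss $B$. Hence there are $2^iL^2-2L(2^d-2)$ solutions, which is $28928$ for $d=5$ and $304848$ for $d=6$. Disjoint copies give the lower bound in Theorem \ref{main}.

For the upper bound we use the following branching step. Let $T$ be an independent set, and let $D$ be disjoint from $T$ and contain its neighborhood $N(T)$. Remove $T\cup D$, and make loose the remaining vertices of the blocks that meet $T$. The solutions that contain $T$ and avoid $D$ inject into the solutions of the new system. If some block lies inside $D$ there are no such solutions, and we discard the branch. We say that we {\it take} $T$ and {\it delete} $D\setminus N(T)$.

We also need a way to eliminate a block of size two. It combines the elimination of two-valued variables in \cite{be} with the idea from \cite{tal} of recording only whether a variable is free.

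\begin{lm}\label{merge}
Let $\{v,v'\}$ be a block. Suppose that $N(v)$ and $N(v')$ are disjoint and that no block meets both. Form a system $G'$ by joining all of $N(v)$ to all of $N(v')$ and merging $v$ and $v'$ into one loose vertex $z$. Then $M(G)\le M(G')$.
\end{lm}

\begin{pf}
From a solution $I$ remove $v$ and $v'$, and add $z$ if $I$ contained both. The result is independent in $G'$, since $I$ avoids $N(v)$ or $N(v')$. It is clearly maximal if it contains $z$. If $I$ contains $v$ but not $v'$, then it contains a vertex of $N(v')$, and in $G'$ this vertex dominates $z$ and $N(v)$. The other case is symmetric. So the result is a solution of $G'$. It determines $I$, because $v\in I$ exactly when $I$ avoids $N(v)$, and likewise for $v'$. \qed
\end{pf}

\begin{prp}\label{two}
If $d=2$, a system with $b$ blocks and $\ell$ loose vertices has at most $3^{(b+\ell)/3}$ solutions.
\end{prp}

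\begin{pf}
We use induction on the number of vertices. The case $b=0$ is Theorem \ref{moon}. If a block has one vertex, take it. Otherwise consider a block $\{v,v'\}$. A common neighbor of $v$ and $v'$ is in no solution and can be deleted. If some block $\{w,w'\}$ has $w\in N(v)$ and $w'\in N(v')$, then every solution contains $\{v,w'\}$ or $\{v',w\}$. Taking either pair removes two blocks, and $2\cdot3^{-2/3}<1$. In the remaining case apply Lemma \ref{merge}. \qed
\end{pf}

From now on $d\ge3$. Put $\lambda=3^{1/3}$ and give a system with $N$ vertices, $\ell$ of them loose, the weight
\[
W(G)=\lambda^N\theta^{\ell}\prod_{\text{blocks }A}\omega_{|A|}.
\]
Here $\theta=1$ for $d\le4$ and $\theta=e^{1/(100d)}$ for $d\ge5$. We set $\omega_d=c_d/\lambda^d$. For $d=3,4,5,6$ this is $0.81649\ldots$, $0.86477\ldots$, $0.88787\ldots$, $0.91153\ldots$, and for $d\ge7$ it exceeds $0.93$. If $d\ge6$ we put $\omega_j=\omega_d$ for all $j$. If $d\le5$ we use the following values for the indices below $d$:
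\[
\omega_1=\omega_2=0.73,\qquad \omega_3=0.825,\qquad \omega_4=0.867.
\]
In all cases $\omega_1\le\cdots\le\omega_d<1$, so the system of a formula has weight at most $c_d^{\,n}$. It therefore suffices to prove $M\le W$ for all systems. Suppose this fails, and let $G$ be a counterexample with the fewest vertices.

\begin{lm}\label{simple}
The system $G$ is simple and contains no copy of $G_d$.
\end{lm}

\begin{pf}
For a vertex $v$ in a block of size $j$ put $t(v)=\theta^{j-1}/\omega_j$ and, if $j\ge2$, $s(v)=\omega_{j-1}/\omega_j$. For a loose vertex put $t(v)=s(v)=1$. A branch multiplies the weight by at most
\[
\lambda^{-|T|-|D|}\prod_{v\in T}t(v).
\]
This bound may be further multiplied by $s(u)$ for any one $u\in D$ outside the blocks that meet $T$. By minimality, we cannot cover all solutions by branches whose factors sum to at most 1. We always have $t(v)\le1.38$. Outside the blocks of size at most two we have $t(v)\le1.225$, and if $d\ge6$ then $t(v)\le1.11$ for every $v$.

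{\it Small blocks and large degrees.} An isolated vertex, or the only vertex of a block, lies in every solution. Taking it has factor at most $1.38/\lambda<1$, so there is no such vertex. If $\{v,v'\}$ is a block and $v$ has degree at least two, either take $v$, or take $v'$ and delete $v$. The factors sum to at most $2\cdot1.38\lambda^{-3}<1$. So blocks of size two consist of leaves. If $v$ has degree at least three, delete it or take it. The sum is at most $\lambda^{-1}+1.225\lambda^{-4}<1$. So all components are paths or cycles.

{\it Paths.} Suppose that a leaf $v$ has a neighbor $w$ with a second neighbor $z$. Every solution contains $v$ or $w$. Unless $v$ lies in a block of size two, the sum is at most $1.225(\lambda^{-2}+\lambda^{-3})<1$. So let $\{v,v'\}$ be a block, and let $w'$ be the neighbor of $v'$. Every solution contains $v$ or $\{w,v'\}$. If $w'=w$, only the first branch occurs, and its factor is below 1. If $w'=z$, then $w$ and $w'$ are adjacent, so Lemma \ref{merge} applies; it multiplies the weight by $t(v)/\lambda<1$. Otherwise $v,w,z,v',w'$ are distinct, and the sum is at most $1.38(\lambda^{-2}+1.225\lambda^{-5})<1$.

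{\it Cycles.} Let $u,v,w$ be consecutive on a cycle of length at least four. Either take $v$, or take $u$, or take $w$ and delete $u$. The sum is at most
\[
t(v)s(u)\lambda^{-3}+t(u)s(v)\lambda^{-3}+t(w)s(v)\lambda^{-4}.
\]
If $d\ge6$ or the whole cycle is loose, this is at most $1.11(2\lambda^{-3}+\lambda^{-4})<1$. Otherwise choose $v$ in a smallest block meeting the cycle, and name its neighbors so that $t(u)\ge t(w)$. If both are loose, the sum is at most $2.225\lambda^{-3}+\lambda^{-4}<1$. If not, $v$ and $u$ lie in blocks of sizes $j$ and $i$ with $3\le j\le i\le d\le5$, and the sum is at most
\[
\theta^{d-1}\,\frac{\omega_{i-1}\lambda^{-3}+\omega_{j-1}(\lambda^{-3}+\lambda^{-4})}{\omega_i\omega_j}.
\]
This is below $0.996$ for each of the ten triples $(j,i,d)$.

Thus $G$ is simple. Finally $M(G_d)=W(G_d)$, so removing a copy of $G_d$ would leave a smaller counterexample. \qed
\end{pf}

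Let the pieces of $G$ choose their vertices uniformly and independently, and let $P>0$ be the probability that every block is hit. The {\it type} of a block is the number of edges it meets. A block $A$ of type $i$ is missed with probability $q_A=2^{-i}(2/3)^{|A|-i}$. With $r=\sqrt2/\lambda$, define the {\it excess} $\sigma_A$ and the correction $\Gamma$ by
\[
\sigma_A=\ln\frac{r^i(1-q_A)}{\omega_{|A|}},\qquad P=e^{-\Gamma}\prod_A(1-q_A).
\]
Give a loose vertex the {\it credit} $\ln\theta$ if it lies in a triangle and $\ln(\theta/r)$ if it lies in an edge. Since $M(G)$ is $P$ times the product of the sizes of the pieces,
\begin{equation}\label{balance}
\ln\frac{M(G)}{W(G)}=\sum_A\sigma_A-\Gamma-(\text{total credit}).
\end{equation}

We need a lower bound on $\Gamma$. Two blocks are {\it linked} if they share an edge. Fix any set of disjoint linked pairs, and call these pairs {\it matched}. Put $x_A=q_A/(1-q_A)$. Put $y_A=q_A/(1-q_A-q_B)$ if $A$ is matched to $B$, and $y_A=x_A$ if $A$ is unmatched. The denominators are positive because $P>0$, and $q_A\le x_A\le y_A$. A triangle is {\it special} if it meets three blocks and either two of them form a matched pair or one is linked to both others. Finally let
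\[
\phi(m)=\frac{1-(3/4)^m}{m},
\]
which decreases with $m$.

\begin{lm}\label{pay}
The correction $\Gamma$ is at least the sum of the following {\it payments}:
\begin{enumerate}
\item $x_Ax_B$ for each matched pair $\{A,B\}$;
\item $y_Ay_B$ for each other linked pair;
\item for each pair that is not linked and shares $m\ge1$ triangles, one payment per shared triangle, equal to $\phi(m)y_Ay_B$ if the triangle is special and to $\phi(m)\min(q_Ay_B,y_Aq_B)$ otherwise.
\end{enumerate}
\end{lm}

The proof exposes the blocks in order, as in Boppana and Spencer's proof of Janson's inequality \cite{bs}. Each conditional probability is then written as a telescoping product, in the spirit of \cite{weitz}.

\begin{pf}
Let $E_B$ be the event that $B$ is missed, and $H_{\mathcal S}$ the event that all blocks in $\mathcal S$ are hit. For any collection of pieces that choose independently, uniformly or not,
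\begin{equation}\label{mono}
\Pr[E_B\cap H_{\mathcal S}]\ge\Pr[E_B]\Pr[H_{\mathcal S}]\qquad(B\notin\mathcal S).
\end{equation}
Indeed, if $\Pr[E_B]>0$, we can condition on $E_B$ by letting each piece that chose a vertex of $B$ choose again among its other vertices. This cannot destroy $H_{\mathcal S}$.

A {\it group} is a matched pair or a single unmatched block. Two blocks of a group are never both missed. Order the groups, fix a block $A$, and let $\mathcal S$ consist of the blocks in the groups before that of $A$. We estimate
\[
R_A=\Pr[H_{\mathcal S}\mid E_A]/\Pr[H_{\mathcal S}].
\]
Condition the pieces meeting $A$ to avoid $A$ one at a time: first the edges, then the special triangles, then the rest.

Consider the step for a piece $K$ with $k$ vertices. Let $h$ and $p_B$ be the probabilities of $H_{\mathcal S}$ and $E_B$ before the step, and $h'$ and $p'_B$ those after it. Let $\mathcal U$ be the set of blocks $B\in\mathcal S$ that meet $K$ and have $p_B>0$. For the pieces other than $K$, let $\mu$ be the probability that they hit all of $\mathcal S$, let $\pi_B$ be the probability that they miss $B$, and let $\mu_B$ be the probability that they miss $B$ and hit the rest of $\mathcal S$. Then
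\[
h=\mu+\frac1k\sum_{B\in\mathcal U}\mu_B,\qquad h'-h=\sum_{B\in\mathcal U}\frac{\mu_B}{k(k-1)},
\]
and $p_B-p'_B=\pi_B/(k(k-1))$ for $B\in\mathcal U$. In particular $h$ stays positive.

Suppose that $\mathcal U$ lies in one group $\mathcal C$. Let $g$ be the current probability of $H_{\mathcal S\setminus\mathcal C}$, an event on which the choice of $K$ has no effect. By (\ref{mono}) we have $\mu_B\ge\pi_Bg$ for $B\in\mathcal U$, and $h\le(1-\sum_{B\in\mathcal C}p_B)g$. Hence
\begin{equation}\label{strong}
\frac{h'}{h}\ge\frac{1-\sum_{B\in\mathcal C}p'_B}{1-\sum_{B\in\mathcal C}p_B}.
\end{equation}
At every step we have the weaker bound
\begin{equation}\label{weak}
\frac{h'}{h}\ge1+\sum_{B\in\mathcal U}(p_B-p'_B).
\end{equation}
Only the case $\mathcal U=\{B,C\}$ needs proof, and there we must show $\pi_B+\pi_C\le(\mu_B+\mu_C)/h$. If $\mu=0$, the right side is 3. Otherwise (\ref{mono}) and concavity give
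\[
\pi_B+\pi_C\le\frac{\mu_B}{\mu+\mu_B}+\frac{\mu_C}{\mu+\mu_C}
\le\frac{\mu_B+\mu_C}{\mu+(\mu_B+\mu_C)/2}\le\frac{\mu_B+\mu_C}{h}.
\]

Once the edges have been processed, $p_B=0$ for every $B$ linked to $A$. So (\ref{strong}) applies to all edges and all special triangles, and its factors telescope within each group. Use (\ref{weak}) for the other triangles. If $B$ is not linked to $A$, their $l$-th shared triangle lowers $p_B$ by $\frac14(\frac34)^{l-1}q_B$. Expanding the product, we find that $R_A-1$ is at least a sum over $B\in\mathcal S$ of the following terms. A block linked to $A$ contributes $y_B$. Any other block, sharing $m\ge1$ triangles with $A$, contributes
\[
\sum_{l=1}^m\tfrac14\left(\tfrac34\right)^{l-1}z_l\ \ge\ \phi(m)\sum_{l=1}^mz_l,
\]
where $z_l=y_B$ for a special triangle and $z_l=q_B$ otherwise. The inequality is Chebyshev's sum inequality, as $z_l$ is non-increasing.

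Finally, let $\mathcal C$ be a group, $\mathcal S$ the blocks before it, and $Q=\sum_{A\in\mathcal C}q_A$. Then
\[
\Pr[H_{\mathcal C}\mid H_{\mathcal S}]=1-\sum_{A\in\mathcal C}q_AR_A
\le(1-Q)\exp\Big(-\sum_{A\in\mathcal C}y_A(R_A-1)\Big).
\]
For a matched pair, $1-Q=(1-q_A)(1-q_B)(1-x_Ax_B)$. Multiplying over the groups proves the lemma. \qed
\end{pf}

Call a block {\it positive} if its excess is positive. We will cover the excess of every positive block using the payments, the credits, and the negative excesses of other blocks. By (\ref{balance}) this contradicts $M(G)>W(G)$.

Numerical amounts are quoted from now on in {\it units} of $10^{-4}$. Thus a loose vertex in an edge has credit more than 196, and for $d\ge5$ a loose vertex in a triangle has credit $100/d$. For $|A|=1,\ldots,5$ the quantity $r^i(1-q_A)$ is less than $0.5$, $0.73$, $0.825$, $0.867$, $0.891$ respectively, whatever the type. So for $d\le6$ only full blocks can be positive.

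\begin{prp}\label{three}
For $d=3,4$ all positive excesses can be covered.
\end{prp}

\begin{pf}
Match no pairs, and put $x=1/(2^d-1)$. Every link pays at least $x^2$. Evaluating the excesses shows that the positive blocks are those of type $d$. Their excess is $-\frac12\ln(1-x^2)$, which is less than $x^2$ and less than 104 units. Since $G$ contains no $G_d$, such a block has an edge to a loose vertex or is linked to two blocks. It takes that vertex's credit, or half the payment of each of the two links. \qed
\end{pf}

\begin{prp}\label{seven}
For $d\ge7$ all positive excesses can be covered.
\end{prp}

\begin{pf}
Match no pairs. Put $q=(2/3)^d$, $x=q/(1-q)$, $b=(3/4)^d$ and $\Delta=\frac94-\frac73b$. Then $\omega_d^3=1-3q+3q^2b$. By $\ln z\le z-1$, the excess $\sigma$ of a full block of type 0 satisfies
\[
\sigma=\frac13\ln\frac{(1-q)^3}{\omega_d^3}\le\frac{q^2(1-b-q/3)}{1-3q+3q^2b}\le\frac{qx\Delta}{2}.
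\]
For $d=7$ the two sides of the last inequality are $(0.965\ldots)qx$ and $(0.969\ldots)qx$. For $d\ge8$ its left side is at most $1.09(1-b)qx$, which suffices.

The product $dqx$ decreases with $d$ and is below 255 units, so $\sigma$ is below 41 units. Raising the type of a full block by one multiplies $r^i(1-q_A)$ by at most $r(1+x/4)<e^{-0.0042}$. A smaller block of the same type has smaller excess. So any block of type $i$ has excess below $41-42i$ units. A block of type 0 that is not full has excess at most $\sigma-q/2<0$. Hence only full blocks of type 0 can be positive.

Let $A$ be such a block. Divide the $2d$ other vertices of its triangles into classes according to their blocks, each loose vertex being a class by itself. The classes have size at most $d$, and there are at least three because $G$ contains no $G_d$. The function $\delta(m)=1-(3/4)^m$ is concave, so its sum over the class sizes is at least $\delta(d)+\delta(d-1)+\delta(1)=\Delta$. It is therefore enough for $A$ to collect $\frac12qx\delta(m)$ from each class of size $m$.

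If the class lies in another full block of type 0, then $A$ takes half the payments of the pair. If it lies in any other block $B$ of type at most 2, then $q_B\ge\frac9{16}q\ge\frac12x$, and $A$ takes all the payments of the pair. A block of type at least 3 pays from its own excess, which is below $-85$ units. As $\delta(m)\le m/4$, it is charged at most $dqx/4$ in total, which is below 64 units. A loose vertex is charged at most $qx/4$, which is below $64/d$ units. \qed
\end{pf}

For $d=5,6$ we must follow the shape of $G_d$ more closely. Call two full blocks {\it twins} if they share all their edges and have type 3 (for $d=5$) or type 2 (for $d=6$). A triangle is {\it pendant} if it meets a pair of twins $A,A'$ and a further twin $B$, and these three blocks share all their triangles. The partner $B'$ of $B$ then meets no pendant triangle, since that would complete a copy of $G_d$. Thus the twins that meet pendant triangles lie in disjoint {\it quadruples} $\{A,A',B,B'\}$, each with one member that meets none.

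\begin{prp}\label{five}
For $d=5$ all positive excesses can be covered.
\end{prp}

\begin{pf}
The positive blocks are the full blocks of types 2 and 3. They have $x_A=2/25$ and $1/17$, and excess below $27.05$ and $28.77$. Full blocks of types 4 and 5 have excess below $-21$. Every block has $x_A\ge1/31$, and $x_A\ge1/15$ if it is not full. Match the pairs of twins.

{\it Edges.} A positive block with an edge to a loose vertex takes that vertex's credit. Any other positive block with at least two links takes $14.4$ from each of two links. This is possible because its links pay more than $18.9$, and more than $34.6$ when both ends are positive. It remains to consider a positive block $A$ that shares all its edges with one block $B$.
\begin{itemize}
\item If $B$ is not full, the link pays more than 39.
\item If $B$ is full of type 4 or 5, it adds 10 to the payment. It does so at most twice.
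\item If both are full of type 2, the link pays 64, which covers both.
\item If $A$ has type 2 and $B$ is full of type 3, the link pays more than 47, of which $B$ takes at most $14.4$.
\item Otherwise $A$ and $B$ are twins. Each takes $17.3$ and lacks at most $11.47$.
\end{itemize}

{\it Triangles.} A twin meets two triangles and has $q_A=1/18$ and $y_A=1/16$. We claim that a non-pendant triangle can give $5.9$ to each twin it meets. If it has a loose vertex, use the credit of 20. Otherwise it meets three blocks, each with $q_B\ge1/24$.

If no two of them are matched, a twin lies in two paying pairs. Each pays at least $\phi(2)/(18\cdot24)$, or $\phi(2)/18^2$ if it consists of two twins. So the twin gets more than $3.3$ from each. If two of the blocks are matched and the third is not a twin, the payments total at least $2\phi(2)/(16\cdot23)$, which is more than $11.8$ units. If the third is a twin, they total at least $(\phi(2)+\phi(1))/16^2$, which is more than $17.7$ units. This proves the claim, and covers the twins outside quadruples.

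A pendant triangle pays $2\phi(2)/16^2$, which gives $5.69$ to each of its blocks. So a quadruple receives $6\cdot5.69+2\cdot5.9>4\cdot11.47$. \qed
\end{pf}

\begin{prp}\label{six}
For $d=6$ all positive excesses can be covered.
\end{prp}

\begin{pf}
For full blocks of type at most 3 we have the following values.
\[
\begin{array}{l|cccc}
\text{type} & 0 & 1 & 2 & 3\\ \hline
q_A & 64/729 & 16/243 & 4/81 & 1/27\\
x_A & 64/665 & 16/227 & 4/77 & 1/26\\
\text{excess below} & 7.44 & 48.88 & 27.26 & -40
\end{array}
\]
Every other block has excess below $-140$, and gives 23 to each of its pieces. A full block of type 3 gives $10.4$ to each of its triangles. It also gives 8 to a positive block with which it shares two edges, if there is one. In the rest of the proof, ``type 0, 1 or 2'' refers to full blocks. Choose a maximal matching among the linked pairs of positive blocks. It contains all pairs of twins and all linked pairs of type 1.

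{\it Edges.} A link between positive blocks that is not in the matching has a matched end. Lemma \ref{pay} therefore gives at least the following payments.
\[
\begin{array}{l|ccccc}
\text{types (full blocks)} & 2,2 & 1,2 & 1,1 & 2,3 & 1,3\\ \hline
\text{matched} & 26.98 & 36.61 & 49.68 & &\\
\text{not matched} & 28.46 & 38.62 & & 19.98 & 27.1
\end{array}
\]
So a block of type 2 that is not a twin can take $13.49$ for an edge to its matched partner and $13.77$ for any other edge. This covers its excess, and we call it {\it settled}. A twin takes $13.49$ and lacks at most $13.77$. A block of type 1 takes what is left on its edge, which is at least 23.

{\it Triangles.} We ask each triangle to give its positive blocks these {\it rates}: $1.25$ for type 0, $5.2$ for type 1, $3.6$ for a twin, and 0 for a settled block. These rates would cover all remaining excesses. A triangle with a loose vertex or a non-positive block has $10.4$ available without using any payment. So consider a triangle on three positive blocks. A pair of them that is not linked pays at least
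\begin{equation}\label{crude}
4.3\ \text{ for types }2,2,\qquad 5.84\ \text{ for types }1,2,\qquad 7.07\ \text{ otherwise}.
\end{equation}
Here we used that a block of type $i$ meets $6-i$ triangles. Each of these amounts covers the rate of either member of the pair.

If the triangle has no linked pair, each of its three payments covers one block. If it has three linked pairs, all its blocks are settled. If it has exactly one linked pair and some settled block, its two payments cover the other two blocks.

Suppose it has exactly one linked pair and no settled block. The pair consists of twins, with $y_A=4/73$, or of blocks of type 1, with $y_A=16/211$. The triangle is special, and we obtain the following bounds.
\[
\begin{array}{ll|cc}
\text{linked pair} & \text{third block} & \text{payments at least} & \text{rates at most}\\ \hline
\text{type 1} & \text{type 0 or 1} & 16.3 & 15.6\\
\text{type 1} & \text{twin} & 14.2 & 14\\
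\text{twins} & \text{type 0 or 1} & 13.1 & 12.4\\
\text{twins} & \text{twin, not pendant} & 10.9 & 10.8
\end{array}
\]
The first row uses $2\phi(5)$, the next two use $2\phi(4)$, and the last uses $\phi(4)+\phi(3)$. A pendant triangle pays $2\phi(4)(4/73)^2$, which gives $3.42$ to each of its blocks. This is enough, as a quadruple receives $12\cdot3.42+4\cdot3.6>4\cdot13.77$.

Suppose finally that the triangle has exactly two linked pairs $AB$ and $BC$. Then $B$ is settled, and each of $A,C$ is settled or has type 1. The one payment suffices unless both have type 1.

{\it The remaining configuration.} Let $B$ of type 2 be linked to $A$ and $C$ of type 1. Such triples are disjoint. One of the two links is matched, so together they pay at least $36.61+39.34$. After $B$ is settled, $A$ and $C$ together lack at most $49.07$. Let $k\ge1$ be the number of triangles shared by all three blocks, and $m$ the number shared by $A$ and $C$. Thus $k\le4$ and $k\le m\le5$.

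Each of the $k$ triangles is special and pays $\phi(m)\frac{16}{215}\cdot\frac{16}{227}$, which is at least $52.45\,\phi(m)$ units. The other triangles of $A$ and $C$ give them $10.4(5-k)$ through the rates. There are two further sources. In both, the unused part of a payment is divided equally if the pair consists of two blocks of type 1.

First, each of the other $m-k$ triangles shared by $A$ and $C$ has no linked pair, and it leaves them at least $3.1$. Indeed, if its third vertex is not in a positive block, the payment of $AC$ is unused. Otherwise at most $5.2$ of each payment was used, and (\ref{crude}) leaves them $1.87+0.64+0.64$.

Second, if $k=4$, each of $A$ and $C$ gets another $1.8$. The fifth triangle of $A$ has a vertex outside $A\cup B\cup C$. If this vertex is loose, more than $6.2$ of its credit is unused, and $A$ takes half. Otherwise it lies in a block $D$ that shares only this triangle with $A$. If $D$ is not positive, the payment of $AD$ is unused, and it exceeds $3.4$ because $q_D\ge1/48$. If $D$ is positive, all the estimates above used at most $\phi(4)$ for this pair in place of $\phi(1)$. The difference is worth at least $2.7$, and at least $3.6$ if $D$ has type 1. The same applies to $C$.

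Altogether $A$ and $C$ receive
\[
52.45\,k\phi(m)+10.4(5-k)+3.1(m-k),
\]
plus $3.6$ if $k=4$. This total is smallest for $(k,m)=(4,5)$, where it exceeds $49.1$. \qed
\end{pf}

Propositions \ref{three}--\ref{six} show that the counterexample $G$ does not exist. Together with Proposition \ref{two} and the constructions above, this proves Theorem \ref{main}.

\section{Concluding Remarks}

Adding unused variables shows that $c_d^{\,n-5}\le m_d(n)\le c_d^{\,n}$ for all $n$, so for fixed $d$ the maximum is known up to a constant factor. Since $c_d>d$ exactly when $d\ge5$, five is the smallest domain size for which a 2-$\cnf$ can have more prime implicants than there are assignments. We have not determined $m_d(n)$ exactly for every $n$, nor the maximum when different variables have different domain sizes. The cases $d=5,6$ suggest that further exceptional formulas may appear there.

\begin{thebibliography}{99}

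\bibitem{be} R. Beigel, D. Eppstein, 3-coloring in time $O(1.3289^n)$, J. Algorithms 54 (2005) 168--204.

\bibitem{bs} R. Boppana, J. Spencer, A useful elementary correlation inequality, J. Combin. Theory Ser. A 50 (1989) 305--307.

\bibitem{dr} D. Dubhashi, D. Ranjan, Balls and bins: a study in negative dependence, Random Structures Algorithms 13 (1998) 99--124.

\bibitem{fgk} F. V. Fomin, F. Grandoni, D. Kratsch, A measure \& conquer approach for the analysis of exact algorithms, J. ACM 56 (2009), Article 25.

\bibitem{jd} C. Ji, A. Darwiche, A new class of explanations for classifiers with non-binary features, arXiv:2304.14760 (2023).

\bibitem{mm} J. W. Moon, L. Moser, On cliques in graphs, Israel J. Math. 3 (1965) 23--28.

\bibitem{mst} M. Moss\'e, H. Sha, L.-Y. Tan, A generalization of the Satisfiability Coding Lemma and its applications, in: SAT 2022, LIPIcs, Article 9.

\bibitem{phil} C. A. Phillips, K. Wang, E. J. Baker, J. A. Bubier, E. J. Chesler, M. A. Langston, On finding and enumerating maximal and maximum $k$-partite cliques in $k$-partite graphs, Algorithms 12 (2019), Article 23.

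\bibitem{pris} E. Prisner, Bicliques in graphs I: bounds on their number, Combinatorica 20 (2000) 109--117.

\bibitem{rs} R. L. Rudell, A. Sangiovanni-Vincentelli, Multiple-valued minimization for PLA optimization, IEEE Trans. Computer-Aided Design 6 (1987) 727--750.

\bibitem{tal} N. Talebanfard, On the structure and the number of prime implicants of 2-CNFs, arXiv:1408.2662 (2014).

\bibitem{weitz} D. Weitz, Counting independent sets up to the tree threshold, in: STOC 2006, 140--149.

\bibitem{wood} D. R. Wood, On the number of maximal independent sets in a graph, Discrete Math. Theor. Comput. Sci. 13(3) (2011) 17--20.

\end{thebibliography}

\end{document}
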